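\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\title{A Feldman--H\'ajek theorem and concentration of the log-likelihood
for log-concave measures on Wiener space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newtheorem{exm}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\Hs}{\mathbb{H}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ve}{\varepsilon}
\newcommand{\CP}{C_{\mathrm{P}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

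\begin{document}
\maketitle

\begin{abstract}
Feldman and H\'ajek proved that two Gaussian measures are either singular
or equivalent, with finite relative entropy in the second case. We show
that every log-concave probability measure on Wiener space is either
singular to Wiener measure, or absolutely continuous with finite relative
entropy. The entropy is at most a universal constant times
$(1-\rho)\rho^{-4}$, where $\rho$ is the Hellinger affinity. We also show
that the variance of the log-likelihood is at most $2(1+\sqrt{\CP})^{2}$
times the entropy, where $\CP$ is the Poincar\'e constant of the measure.
As an application, we obtain a Shannon--McMillan--Breiman theorem, without
stationarity, for nondegenerate log-concave processes with $\CP<\infty$.
\end{abstract}

\section{Introduction and main results}

Let $\pr$ be the law of a standard $d$-dimensional Brownian motion on
$[0,1]$. By the theorem of Feldman \cite{fel} and H\'ajek \cite{haj}, any
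Gaussian measure $\Q$ on the path space satisfies
\begin{align}\label{dich}
 \text{either}\quad \Q\perp\pr \quad\text{or}\quad H(\Q\mid\pr)<\infty .
\end{align}
Here $H(\Q\mid\pr)$ is the relative entropy: it equals
$\ex_{\Q}[\log(d\Q/d\pr)]$ if $\Q\ll\pr$, and $\infty$ otherwise. Borell
\cite{bo1} showed that other basic properties of Gaussian measures, such as
the zero-one law for subspaces and the finiteness of all moments of
seminorms, follow from log-concavity alone. The first purpose of this paper
is to show that the same is true of \eqref{dich}.

Our starting point is the paper of Hariya \cite{har}, where Pr\'ekopa's
theorem is proved for Wiener functionals $F$ satisfying
\begin{align}\label{semi}
 F(\theta w_{1}+(1-\theta)w_{2})\ge\theta F(w_{1})+(1-\theta)F(w_{2})
 -\tfrac12\theta(1-\theta)|w_{1}-w_{2}|_{\Hs}^{2}
\end{align}
for $0<\theta<1$ and $w_{1}-w_{2}$ in the Cameron--Martin space $\Hs$; see
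also Feyel and \"Ust\"unel \cite{fu}. The observation in \cite{har}, which
has a predecessor in \cite{bo3}, is that under \eqref{semi} the control
problem in the Bou\'e--Dupuis formula is concave in the drift. There the
density $e^{F}$ is given in advance. We use the same concavity to prove
that a density exists.

Since \eqref{dich} is an infinite-dimensional statement, it calls for a
reverse Pinsker inequality that is uniform in the dimension. For isotropic
log-concave measures on $\R^{n}$, Meckes and Meckes \cite{mm} bounded the
entropy relative to the Gaussian measure in terms of total variation, with
a bound that depends on $n$. In infinite dimensions, the closest work known
to us is that of Arutyunyan and Kosov \cite{ak}, who compare a log-concave
measure with its own translates. There are also nondegenerate log-concave
measures that are singular to every Gaussian measure
\cite[Theorem~4.1]{clo}.

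Our second purpose concerns the fluctuations of the log-likelihood. Bobkov
and Madiman \cite{bm} discovered that if a random vector $X$ in $\R^{n}$
has a log-concave density $e^{-V}$, then $V(X)$ has variance $O(n)$. The
sharp bound is $n$; see \cite{ngu,fmw}. These estimates refer to Lebesgue
measure and are void on path space. We prove an estimate for the density
relative to Wiener measure, in which the relative entropy takes the place
of the dimension.

Let $\W$ be the space of continuous paths $w:[0,1]\to\R^{d}$ with $w(0)=0$.
We regard its dual $\W^{*}$ as a subspace of $\Hs$, and orthonormality in
$\W^{*}$ refers to $\Hs$. A Borel probability measure $\Q$ on $\W$ is
\emph{log-concave} if, for all $l_{1},\dots,l_{n}\in\W^{*}$, the law $\mu$
of $(l_{1},\dots,l_{n})$ under $\Q$ satisfies
\[
 \mu(\theta A+(1-\theta)B)\ge\mu(A)^{\theta}\mu(B)^{1-\theta}
\]
for all compact $A,B\subset\R^{n}$ and $0<\theta<1$. This class contains
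all Gaussian measures. It is stable under continuous linear maps,
convolution, conditioning on closed convex sets and weak limits. We denote
the Hellinger affinity by
\[
 \rho(\Q,\pr):=\int\sqrt{d\Q\,d\pr}\in[0,1].
\]
It vanishes exactly when $\Q\perp\pr$.

\begin{thm}\label{t1}
There are universal constants $C,c>0$ with the following property. Let $\Q$
be a log-concave probability measure on $\W$ with $\rho:=\rho(\Q,\pr)>0$.
Then $\Q\ll\pr$ and
\begin{align}\label{ent}
 2(1-\rho)\le H(\Q\mid\pr)\le C\,\frac{1-\rho}{\rho^{4}} .
\end{align}
The log-likelihood $F=\log(d\Q/d\pr)$ satisfies
\begin{align}\label{tail}
 \Q(F>t)\le C(1-\rho)\exp\bigl(-c\rho^{2}\sqrt{t}\,\bigr),\qquad t\ge1,
\end{align}
and it has a version with values in $[-\infty,\infty]$ for which
\eqref{semi} holds whenever $F(w_{1}),F(w_{2})>-\infty$.
\end{thm}

The Poincar\'e constant $\CP(\Q)\in[0,\infty]$ is the least constant such
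that
\[
 \Var_{\Q}\bigl(\phi(l_{1},\dots,l_{n})\bigr)
 \le\CP(\Q)\,\ex_{\Q}\bigl[|\nabla\phi(l_{1},\dots,l_{n})|^{2}\bigr]
\]
for all $n$, all orthonormal $l_{1},\dots,l_{n}\in\W^{*}$ and all
$\phi\in C_{b}^{1}(\R^{n})$.

\begin{thm}\label{t2}
Let $\Q$ be a log-concave probability measure on $\W$ that is not singular
to $\pr$, and suppose that $\CP(\Q)<\infty$. Then
\begin{align}\label{var}
 \Var_{\Q}\Bigl(\log\frac{d\Q}{d\pr}\Bigr)
 \le2\Bigl(1+\sqrt{\CP(\Q)}\Bigr)^{2}H(\Q\mid\pr).
\end{align}
\end{thm}

In the following remarks, $(l_{i})_{i\ge1}$ denotes the sequence of
L\'evy--Ciesielski coefficients. It is orthonormal in $\W^{*}$ and
generates the Borel $\sigma$-field.

\begin{rem}\label{r1}
(1) Let $l_{1}$ have density $e^{-|x|/\sigma}/(2\sigma)$ under $\Q$, and let
the other coefficients be independent of it and distributed as under $\pr$.
As $\sigma\to\infty$, $\rho^{2}$ is of order $1/\sigma$ and
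$H(\Q\mid\pr)\sim\sigma^{2}$. For fixed $\sigma$,
$\log\Q(F>t)\sim-\sqrt{2t}/\sigma$ as $t\to\infty$. Hence neither the power
$\rho^{-4}$ in \eqref{ent} nor the order $\rho^{2}\sqrt t$ in \eqref{tail}
can be improved.

\noindent(2) One cannot conclude that $\pr\ll\Q$, as is seen by conditioning
$\pr$ on a ball. Nor can $\pr$ be replaced by an arbitrary log-concave
measure, as is seen from uniform laws on two overlapping intervals.

\noindent(3) Suppose that $\Q$ is log-concave and not singular to $\pr$. By
Theorem~\ref{t1} and F\"ollmer's theorem \cite{fol}, $\Q$ is the law of a
Brownian motion plus a drift of finite expected energy. Moreover, $\Q$
satisfies the Feldman--H\'ajek conditions
\[
 \sum_{i}\ex_{\Q}[l_{i}]^{2}<\infty,\qquad
 \sum_{i,j}\bigl(\Cov_{\Q}(l_{i},l_{j})-\delta_{ij}\bigr)^{2}<\infty .
\]
Indeed, let $(l_{1},\dots,l_{n})$ have mean $m$ and covariance eigenvalues
$\lambda_{i}$. Since Gaussian laws maximize entropy for a given covariance,
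$|m|^{2}+\sum_{i}(\lambda_{i}-1-\log\lambda_{i})\le2H(\Q\mid\pr)$.

\noindent(4) The theorem is deduced from the same estimates on $\R^{n}$
(Proposition~\ref{p1}). Consider log-concave measures $\mu_{k}$ and
nondegenerate Gaussian measures $\nu_{k}$ on $\R^{n_{k}}$, with $n_{k}$
arbitrary. It follows that their total variation distance tends to $0$ if
and only if $H(\mu_{k}\mid\nu_{k})\to0$, and tends to $1$ if and only if
$H(\mu_{k}\mid\nu_{k})\to\infty$.
\end{rem}

\begin{rem}\label{r2}
(1) By the Kannan--Lov\'asz--Simonovits inequality, whose recent proof is
presented in \cite{bkl}, a log-concave $\Q$ satisfies
\[
 \CP(\Q)\le C\sup\{\Var_{\Q}(l):\ l\in\W^{*},\ |l|_{\Hs}=1\}.
\]
In view of Remark~\ref{r1}\,(3), this makes the assumption $\CP(\Q)<\infty$
in Theorem~\ref{t2} automatic. Our proofs do not use \cite{bkl}.

\noindent(2) The factor $2$ in \eqref{var} is optimal. To see this, give
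$l_{1}$ the law $N(m,\sigma^{2})$ with $\sigma\ge1$ in the example above.
Then $\CP(\Q)=\sigma^{2}$, and the ratio of the variance to the entropy
tends to $2\sigma^{2}$ as $m\to\infty$. Now let $\sigma\to\infty$.

\noindent(3) Applying the Poincar\'e inequality directly to $F$ gives a
bound by the Fisher information, which is typically infinite in the
presence of a hard constraint. Inequality \eqref{var} requires no
regularity of $F$.
\end{rem}

Section~2 contains the proof of Theorem~\ref{t1}. In Section~3 we prove
Theorem~\ref{t2} and a Shannon--McMillan--Breiman theorem, which gives the
rate at which singularity occurs. The appendix treats some non-Gaussian
reference measures, whose potentials may be nonconvex.

Throughout, $\gamma=\gamma_{n}$ is the standard Gaussian measure on
$\R^{n}$, $\|\cdot\|$ is the Hilbert--Schmidt norm and $x_{+}=\max\{x,0\}$.
The letters $C,c$ denote positive universal constants that may change from
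line to line. We use Borell's theorem \cite{bo2}: a log-concave probability
measure on $\R^{n}$ either is carried by a hyperplane or has a density
$e^{-V}$, with $V:\R^{n}\to(-\infty,\infty]$ convex and lower
semicontinuous.

\section{Proof of Theorem~\ref{t1}}

\subsection{Reduction to finite dimension}

\begin{prop}\label{p1}
Let $\mu=e^{F}\gamma$ be a log-concave probability measure on $\R^{n}$ and
let $\rho=\int e^{F/2}d\gamma$. Then
\begin{align}
 \mu(F\ge t)&\le C(1-\rho)\exp\bigl(-c\rho^{2}\sqrt t\,\bigr),\qquad t\ge1,
 \label{ftail}\\
 H(\mu\mid\gamma)&\le C(1-\rho)\rho^{-4}.\label{fent}
\end{align}
\end{prop}

We first deduce the theorem from this proposition.

\begin{proof}[Proof of Theorem~\ref{t1}]
Let $(l_{i})$ be the L\'evy--Ciesielski coefficients, let
$\G_{n}=\sigma(l_{1},\dots,l_{n})$, and let $\mu_{n}$ be the law of
$(l_{1},\dots,l_{n})$ under $\Q$. The affinity does not decrease under
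restriction to a sub-$\sigma$-field, so $\rho(\mu_{n},\gamma_{n})\ge\rho>0$.
Thus $\mu_{n}$ is not carried by a hyperplane, and it has a density
$e^{-V_{n}}$ with $V_{n}$ convex. On $\G_{n}$ we have $d\Q=e^{F_{n}}d\pr$,
where
\[
 F_{n}=\frac12\sum_{i\le n}l_{i}^{2}-V_{n}(l_{1},\dots,l_{n})
 +\frac n2\log2\pi .
\]
The right-hand sides of \eqref{ftail} and \eqref{fent} are decreasing in
$\rho$. Hence both estimates hold for $\mu_{n}$ with $\rho=\rho(\Q,\pr)$.

In particular, the $\pr$-martingale $e^{F_{n}}$ is bounded in $L\log L$. It
therefore converges almost surely and in $L^{1}(\pr)$, and $\Q=e^{F}\pr$
with $F:=\liminf_{n}F_{n}$. Fatou's lemma gives \eqref{tail} and the upper
bound in \eqref{ent}. The lower bound follows from Jensen's inequality:
$H(\Q\mid\pr)\ge-2\log\ex_{\Q}[e^{-F/2}]=-2\log\rho$.

Each $F_{n}$ satisfies \eqref{semi}, by the convexity of $V_{n}$ and
Bessel's inequality. The last assertion follows because $\liminf$ is
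superadditive.
\end{proof}

\subsection{Interpolation of the optimal drift}

Let $\mu$ be as in Proposition~\ref{p1}. We choose the version of $F$ for
which $|x|^{2}/2-F(x)$ is convex and lower semicontinuous, and set
\[
 R:=\sqrt{2F_{+}} .
\]
Fix $r\ge1$ such that $A:=\{r\le R<r+1\}$ has positive measure, and put
\[
 p:=\mu(A),\qquad a:=\sqrt{r^{2}+2\log(1/p)}\ \ge r .
\]
We shall steer a Brownian motion into $A$, and then apply only a fraction
$s$ of the drift. By concavity, this shows that $\mu$ has mass at least of
order $\rho^{2(1-s)}p^{s}$ near the level $R=sa$. As the total mass is one,
$p$ must be small.

Let $g=e^{F}\mathbf 1_{A}/p$, a bounded probability density with respect to
$\gamma$. We use F\"ollmer's drift for $g$; see \cite{fol,leh}. On a
suitable filtered probability space, there are an $n$-dimensional Brownian
motion $B$ and a progressively measurable process $v$ with
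$T:=\int_{0}^{1}|v_{t}|^{2}dt<\infty$ a.s., such that
$X:=B_{1}+\int_{0}^{1}v_{t}\,dt$ has law $g\gamma$ and
\begin{align}\label{fol}
 \log g(X)=N+\frac T2,\qquad N:=\int_{0}^{1}v_{t}\cdot dB_{t}.
\end{align}
(For a Brownian motion $W$, write
$M_{t}=\ex[g(W_{1})\mid\mathcal F_{t}]=1+\int_{0}^{t}m\cdot dW$. Under the
measure with density $M_{1}$, take $v=m/M$ and $B=W-\int v\,dt$. Then
\eqref{fol} is It\^o's formula for $\log M$.)

For $0<s<1$, define
\[
 X_{s}:=(1-s)B_{1}+sX,\qquad
 \Lambda_{s}:=\exp\Bigl(F(X_{s})-sN-\frac{s^{2}}{2}T\Bigr).
\]

\begin{lem}\label{l1}
For $0<s<1$ we have, almost surely,
\begin{align}
 F(X_{s})&\ge(1-s)F(B_{1})+sF(X)-\tfrac12s(1-s)T,\label{conc}\\
 \Lambda_{s}&\ge p^{s}e^{(1-s)F(B_{1})}.\label{low}
\end{align}
Moreover, for every Borel function $\Phi\ge0$,
\begin{align}\label{gir}
 \ex[\Phi(X_{s})\Lambda_{s}]\le\int\Phi\,d\mu .
\end{align}
\end{lem}

\begin{proof}
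Inequality \eqref{conc} follows from the convexity of $|x|^{2}/2-F(x)$ and
from $|X-B_{1}|^{2}\le T$. By \eqref{fol}, $F(X)=\log p+N+T/2$. Inserting
this into \eqref{conc} gives \eqref{low}.

For \eqref{gir}, note that $X_{s}=B_{1}+\int_{0}^{1}sv_{t}\,dt$. Set the
drift to zero from the time at which $\int_{0}^{t}|v|^{2}$ reaches $k$. For
this truncated drift, Novikov's condition holds, and Girsanov's formula
applied to $\Phi e^{F}$ gives equality in \eqref{gir}. The truncation has no
effect on $\{T<k\}$. Hence
$\ex[\Phi(X_{s})\Lambda_{s};\,T<k]\le\int\Phi\,d\mu$, and we let
$k\to\infty$.
\end{proof}

\begin{lem}\label{l2}
We have
\begin{align}\label{NT}
 a^{2}\le2N+T\le a^{2}+3a\quad\text{a.s.},
\end{align}
as well as $\ex[e^{|N|/(4a)}]\le2\sqrt e$ and $\ex[T]\le4a^{2}$.
\end{lem}

\begin{proof}
Since $X\in A$, \eqref{fol} reads $2N+T=R(X)^{2}+2\log(1/p)$. This gives
\eqref{NT}, because $2r+1\le3a$. In particular $T\le4a^{2}-2N$. Thus for
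$\lambda\in\R$,
\[
 1\ge\ex\bigl[e^{\lambda N-\lambda^{2}T/2}\bigr]
 \ge e^{-2\lambda^{2}a^{2}}\,\ex\bigl[e^{(\lambda+\lambda^{2})N}\bigr].
\]
For $\lambda=\pm1/(2a)$, the number $\lambda+\lambda^{2}$ has the sign of
$\lambda$ and modulus at least $1/(4a)$. This proves the exponential bound.
It follows that $T$ is integrable, so $\ex[N]=0$ and $\ex[T]\le4a^{2}$.
\end{proof}

The next lemma is the main step.

\begin{lem}\label{l3}
There is a universal constant $C_{0}\ge1$ such that
\begin{align}\label{key}
 \int_{0}^{1/4}\rho^{2(1-s)}p^{s}\,ds\le\frac{C_{0}}{a}.
\end{align}
\end{lem}

\begin{proof}
Fix $0<s\le1/4$, and put $u=sa$ and $\alpha=1/(2(1-s))\in(1/2,2/3]$. By
\eqref{low},
\begin{align}\label{k1}
 p^{s\alpha}\rho\le\ex[\Lambda_{s}^{\alpha}].
\end{align}
Let $\Omega_{s}=\{e^{-u}\le\Lambda_{s}\le e^{u}\}$. Outside $\Omega_{s}$ we
have $\Lambda_{s}^{\alpha}\le e^{-u/2}+e^{-u/3}\Lambda_{s}$. Since
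$\ex[\Lambda_{s}]\le1$ by \eqref{gir},
\begin{align}\label{k2}
 \ex[\Lambda_{s}^{\alpha};\,\Omega_{s}^{c}]\le2e^{-u/3}.
\end{align}

By the definition of $\Lambda_{s}$,
\[
 2F(X_{s})-u^{2}=2\log\Lambda_{s}+2s(1-s)N+s^{2}(2N+T-a^{2}).
\]
Hence on $\Omega_{s}$, by \eqref{NT},
\[
 |R(X_{s})-u|\le\frac{|2F(X_{s})-u^{2}|}{u}\le3+\frac{2|N|}{a}.
\]
Put $\omega=1+(R(X_{s})-u)^{2}$. By Lemma~\ref{l2},
$\ex[\omega^{2};\Omega_{s}]\le C$. As $\omega\ge1$ and
$\alpha/(1-\alpha)\le2$, H\"older's inequality and \eqref{gir} yield
\begin{align}\label{k3}
 \ex[\Lambda_{s}^{\alpha};\,\Omega_{s}]
 \le\ex[\Lambda_{s}/\omega]^{\alpha}\,
 \ex[\omega^{\alpha/(1-\alpha)};\,\Omega_{s}]^{1-\alpha}
 \le Cq(u)^{\alpha},
\end{align}
where
\[
 q(u):=\int\frac{d\mu}{1+(R-u)^{2}} .
\]
We combine \eqref{k1}--\eqref{k3} and raise the result to the power
$1/\alpha\in[3/2,2)$. This gives
\[
 \rho^{2(1-s)}p^{s}\le C\bigl(q(sa)+e^{-sa/2}\bigr).
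\]
Since $\int_{\R}q(u)\,du=\pi$, integration in $s$ proves \eqref{key}.
\end{proof}

\subsection{Proof of Proposition~\ref{p1}}

We first show that
\begin{align}\label{rough}
 \mu(R\ge r)\le Ce^{-c\rho^{2}r},\qquad r\ge0 .
\end{align}
Keep the notation above and put $x=(\log(\rho^{2}/p))_{+}$. The left-hand
side of \eqref{key} is at least
$\rho^{2}\int_{0}^{1/4}e^{-sx}ds\ge\rho^{2}/(4+x)$. Hence
$4+x\ge\rho^{2}r/C_{0}$. For $r\ge8C_{0}\rho^{-2}$ this gives
$x\ge\rho^{2}r/(2C_{0})$, that is,
\[
 \mu(r\le R<r+1)\le\rho^{2}\exp\bigl(-\rho^{2}r/(2C_{0})\bigr).
\]
This bound is trivial when the left-hand side is zero. Sum it over
$r,r+1,\dots$; the prefactor $\rho^{2}$ compensates for the geometric
series. We obtain \eqref{rough} for $r\ge8C_{0}\rho^{-2}$, and then for all
$r$ by enlarging $C$.

Next we gain the factor $1-\rho$. Since
$\int(e^{F/2}-1)^{2}d\gamma=2(1-\rho)$ and $2(1-e^{-1/2})^{-2}<13$,
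\begin{align}\label{hel}
 \mu(F\ge1)\le13(1-\rho),\qquad \gamma(F\le-1)\le13(1-\rho).
\end{align}
This proves \eqref{ftail} for $1\le t\le2$. If $1-\rho>1/52$, then
\eqref{ftail} follows from \eqref{rough}. So assume that $1-\rho\le1/52$,
and take $r\ge2$ with $p>0$.

We now use Lemma~\ref{l1} with $s$ close to $1$, namely $s=1-\tau$ with
$\tau=r^{2}/(32a^{2})\le1/32$. By \eqref{hel} and Lemma~\ref{l2}, the event
\[
 \{F(B_{1})>-1,\ T\le8a^{2}\}
\]
has probability at least $1/4$. On this event, \eqref{conc} and \eqref{low}
give
\[
 F(X_{s})\ge-\frac1{32}+\frac{31}{64}r^{2}-\frac18r^{2}\ge1,\qquad
 \Lambda_{s}\ge e^{-1}p^{1-\tau}.
\]
Taking $\Phi=\mathbf 1_{\{F\ge1\}}$ in \eqref{gir} and using \eqref{hel},
we obtain
\[
 p\le C(1-\rho)\,p^{\tau}.
\]
Put $y=\log(1/p)$. Then $y\ge cr-C$ by \eqref{rough}, and
\[
 \tau y=\frac{r^{2}y}{32(r^{2}+2y)}\ge\frac1{96}\min\{r^{2},y\}.
\]
Thus $p^{\tau}\le Ce^{-cr}$. Summing over $r,r+1,\dots$, we find that
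$\mu(R\ge r)\le C(1-\rho)e^{-cr}$ for $r\ge2$. This completes the proof of
\eqref{ftail}.

Finally, $H(\mu\mid\gamma)=\int h(e^{F})\,d\gamma$ with $h(z)=z\log z-z+1$.
We have $h(z)\le C(\sqrt z-1)^{2}$ on $[0,e]$, and $h(z)\le z\log z$ on
$[e,\infty)$. Therefore
\[
 H(\mu\mid\gamma)\le C(1-\rho)+\mu(F\ge1)+\int_{1}^{\infty}\mu(F\ge t)\,dt,
\]
and \eqref{fent} follows from \eqref{ftail}. \qed

\begin{rem}
Let $\Q$ be as in Theorem~\ref{t1}. Then every Borel linear functional
defined on a Borel subspace of full $\Q$-measure is a $\Q$-a.s.\ limit of
elements of $\W^{*}$. Indeed, the subspace has full $\pr$-measure by the
zero-one law, the statement is classical for $\pr$ \cite[Chapter~2]{bog},
and $\Q\ll\pr$. We have not been able to decide whether the statement holds
for every log-concave measure.
\end{rem}

\section{Concentration of the log-likelihood and its application}

\subsection{Proof of Theorem~\ref{t2}}

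We prove the finite-dimensional estimate for a more general reference
measure, which is needed in the appendix. For a measure $\mu$ on $\R^{n}$,
$\CP(\mu)$ denotes the usual Poincar\'e constant.

\begin{prop}\label{p2}
Let $\nu=e^{-U}dx$ be a probability measure on $\R^{n}$, where $U\in C^{2}$
and $-\kappa I\le\nabla^{2}U\le I$ for some $\kappa\ge0$. Then every
log-concave probability measure $\mu=e^{-V}dx$ satisfies
\begin{align}\label{fvar}
 \Var_{\mu}\Bigl(\log\frac{d\mu}{d\nu}\Bigr)
 \le2\Bigl\{\bigl(1+\sqrt{\CP(\mu)}\bigr)^{2}+\kappa\,\CP(\mu)\Bigr\}
 H(\mu\mid\nu).
\end{align}
\end{prop}

Here $\log(d\mu/d\nu)=U-V$ belongs to $L^{2}(\mu)$. Indeed, $U$ has at most
quadratic growth, and a log-concave density is bounded and decays
exponentially. The key point is that the entropy controls the error in the
integration by parts formula for $\nu$ when that formula is applied to
$\mu$.

\begin{lem}\label{l4}
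In the setting of Proposition~\ref{p2}, suppose that $V$ is finite and
smooth. Let $t>\kappa$, $\beta=1+t$ and $K=\sqrt{1+1/t}$. Then for every
$\xi\in C_{c}^{\infty}(\R^{n};\R^{n})$,
\begin{align}\label{stein}
 \Bigl(\int(\nabla U\cdot\xi-\dv\xi)\,d\mu\Bigr)^{2}
 \le2H(\mu\mid\nu)\int\bigl(\beta|\xi|^{2}+K\|D\xi\|^{2}\bigr)\,d\mu .
\end{align}
\end{lem}

Given this lemma, the proposition follows by an $L^{2}$ duality argument of
the kind used in \cite{cfm,ngu}.

\begin{proof}[Proof of Proposition~\ref{p2}]
Suppose first that $V$ is finite and smooth. Let
$L=\Delta-\nabla V\cdot\nabla$ and $\phi\in C_{c}^{\infty}(\R^{n})$.
Bochner's formula and the convexity of $V$ give
\[
 \int(L\phi)^{2}d\mu
 =\int\bigl(\|\nabla^{2}\phi\|^{2}
 +\nabla\phi\cdot\nabla^{2}V\,\nabla\phi\bigr)d\mu
 \ge\int\|\nabla^{2}\phi\|^{2}d\mu .
\]
From $\int|\nabla\phi|^{2}d\mu=-\Cov_{\mu}(\phi,L\phi)$ and the Poincar\'e
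inequality, we also have
$\int|\nabla\phi|^{2}d\mu\le\CP(\mu)\int(L\phi)^{2}d\mu$. Integration by
parts gives
\[
 -\int(U-V)L\phi\,d\mu=\int(\nabla U\cdot\nabla\phi-\Delta\phi)\,d\mu .
\]
Applying \eqref{stein} to $\xi=\nabla\phi$, we obtain
\[
 \Bigl(\int(U-V)L\phi\,d\mu\Bigr)^{2}
 \le2H(\mu\mid\nu)\bigl(\beta\,\CP(\mu)+K\bigr)\int(L\phi)^{2}d\mu .
\]
The functions $L\phi$ are dense in the mean-zero subspace of $L^{2}(\mu)$
\cite[Lemma~3]{cfm}. Hence
$\Var_{\mu}(U-V)\le2(\beta\,\CP(\mu)+K)H(\mu\mid\nu)$. Using
$K\le1+1/(2t)$ and choosing $t=\kappa+(2\CP(\mu))^{-1/2}$, we get
\eqref{fvar}.

In general, let $\mu_{\ve}$ be the convolution of $\mu$ with $N(0,\ve I)$.
It has a smooth positive log-concave density $e^{-V_{\ve}}$, and
$\CP(\mu_{\ve})\le\CP(\mu)+\ve$. Convolution increases the Shannon entropy
and $\nabla^{2}U\le I$, so
\[
 H(\mu_{\ve}\mid\nu)\le H(\mu\mid\nu)+n\ve/2 .
\]
Also $e^{-V_{\ve}}\to e^{-V}$ almost everywhere as $\ve\to0$. We write
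$\Var_{\mu_{\ve}}(f)=\frac12\iint(f(x)-f(x'))^{2}d\mu_{\ve}\,d\mu_{\ve}$
with $f=U-V_{\ve}$, and conclude by Fatou's lemma.
\end{proof}

To prove the lemma we use Caffarelli's contraction theorem \cite{caf} in
the following form; see also \cite{cp}. Let $e^{-U_{1}}$ and $e^{-V_{1}}$ be
probability densities with $U_{1},V_{1}\in C^{2}(\R^{n})$,
$\nabla^{2}U_{1}\le\beta I$ and $\nabla^{2}V_{1}\ge tI$. Then the Brenier
map from the first to the second is $\sqrt{\beta/t}$-Lipschitz.

We gain the required uniform convexity by conditioning on a Gaussian
observation, as in stochastic localization \cite{eld}. The expression of
the entropy through the Brenier map is that of Cordero-Erausquin
\cite{cor}.

\begin{proof}[Proof of Lemma~\ref{l4}]
For $y\in\R^{n}$, let $\mu_{y}=e^{-V_{y}}dx$ and $\nu_{y}=e^{-U_{y}}dx$ be
the probability measures proportional to $e^{-t|x-y|^{2}/2}\mu$ and
$e^{-t|x-y|^{2}/2}\nu$. Then $\nabla^{2}V_{y}\ge tI$ and
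$0\le\nabla^{2}U_{y}\le\beta I$. Let $S$ be the Brenier map from $\nu_{y}$
to $\mu_{y}$, which is $K$-Lipschitz. Almost everywhere, $DS$ is symmetric
with eigenvalues $\lambda_{i}\in(0,K]$, and the Monge--Amp\`ere equation
$e^{-U_{y}}=e^{-V_{y}\circ S}\det DS$ holds \cite{mcc}.

Let $Z$ have law $\nu_{y}$, and write $Z'=S(Z)$ and
$J=\nabla U_{y}(Z')-\nabla U_{y}(Z)$. Every Lipschitz vector field $\eta$
satisfies
\begin{align}\label{ibp}
 \ex[\nabla U_{y}(Z)\cdot\eta(Z)]=\ex[\dv\eta(Z)].
\end{align}
By the Monge--Amp\`ere equation and \eqref{ibp} with $\eta(z)=S(z)-z$,
\begin{align*}
 H(\mu_{y}\mid\nu_{y})
 ={}&\ex\bigl[U_{y}(Z')-U_{y}(Z)-\nabla U_{y}(Z)\cdot(Z'-Z)\bigr]\\
 &+\ex\Bigl[\sum_{i}(\lambda_{i}-1-\log\lambda_{i})(Z)\Bigr].
\end{align*}
Since $U_{y}$ is convex with $\beta$-Lipschitz gradient, the first
integrand is at least $|J|^{2}/(2\beta)$. Since $K\ge1$, we have
$\lambda-1-\log\lambda\ge(\lambda-1)^{2}/(2K)$ for $0<\lambda\le K$. Thus
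\begin{align}\label{def}
 \frac1\beta\,\ex[|J|^{2}]+\frac1K\,\ex[\|DS(Z)-I\|^{2}]
 \le2H(\mu_{y}\mid\nu_{y}).
\end{align}
On the other hand, \eqref{ibp} with $\eta=\xi\circ S$ gives
\[
 \int(\nabla U_{y}\cdot\xi-\dv\xi)\,d\mu_{y}
 =\ex[J\cdot\xi(Z')]+\ex\bigl[\tr\bigl(D\xi(Z')(DS(Z)-I)\bigr)\bigr].
\]
By \eqref{def} and the Cauchy--Schwarz inequality,
\begin{align}\label{loc}
 \Bigl(\int(\nabla U_{y}\cdot\xi-\dv\xi)\,d\mu_{y}\Bigr)^{2}
 \le2H(\mu_{y}\mid\nu_{y})
 \int\bigl(\beta|\xi|^{2}+K\|D\xi\|^{2}\bigr)d\mu_{y}.
\end{align}

It remains to average over $y$. Let $X$ and $G$ be independent with laws
$\mu$ and $\gamma$, and put $Y=X+G/\sqrt t$. Then $\mu_{Y}$ is the
conditional law of $X$ given $Y$. Since
$\nabla U_{Y}(X)=\nabla U(X)-\sqrt t\,G$ and $\ex[G\cdot\xi(X)]=0$,
\[
 \ex\int(\nabla U_{Y}\cdot\xi-\dv\xi)\,d\mu_{Y}
 =\int(\nabla U\cdot\xi-\dv\xi)\,d\mu .
\]
The measures $\nu_{y}$ are the corresponding conditional laws when $X$ has
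law $\nu$. The chain rule for relative entropy therefore gives
$\ex[H(\mu_{Y}\mid\nu_{Y})]\le H(\mu\mid\nu)$. We take square roots in
\eqref{loc}, average over $Y$ and apply the Cauchy--Schwarz inequality once
more. This yields \eqref{stein}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
Let $\mu_{n}$ and $F_{n}$ be as in the proof of Theorem~\ref{t1}. Then
$\CP(\mu_{n})\le\CP(\Q)$ and $H(\mu_{n}\mid\gamma_{n})\le H(\Q\mid\pr)$. By
Proposition~\ref{p2} with $\nu=\gamma_{n}$ and $\kappa=0$,
$\Var_{\Q}(F_{n})$ is at most the right-hand side of \eqref{var}. Since
$F_{n}\to F$ $\Q$-a.s., Fatou's lemma on $\Q\otimes\Q$ concludes the proof.
\end{proof}

\subsection{Shannon--McMillan--Breiman theorem on Wiener space}

Let $(l_{i})_{i\ge1}$ now be any orthonormal sequence in $\W^{*}$. This
covers, for instance, the observation of a path along refining partitions
of $[0,1]$. Put $\G_{n}=\sigma(l_{1},\dots,l_{n})$. We call $\Q$
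\emph{nondegenerate} for this sequence if no nonzero finite linear
combination of the $l_{i}$ is $\Q$-a.s.\ constant. If $\Q$ is also
log-concave, Borell's theorem gives $d\Q=e^{F_{n}}d\pr$ on $\G_{n}$. The
entropies $H_{n}:=\ex_{\Q}[F_{n}]$ are finite and nondecreasing.

\begin{thm}\label{t3}
Let $\Q$ be log-concave and nondegenerate, with $\CP(\Q)<\infty$. If
$\sup_{n}H_{n}<\infty$, then $F_{n}$ converges $\Q$-a.s.\ to a finite limit.
Otherwise
\[
 \frac{F_{n}}{H_{n}}\longrightarrow1\qquad
 \text{$\Q$-a.s.\ and in $L^{2}(\Q)$.}
\]
\end{thm}

For densities with respect to Lebesgue measure, normalized by $n$, a result
of this type is given in \cite{bm}. Here $H_{n}$ may diverge arbitrarily
slowly.

\begin{proof}
In the first case, $e^{F_{n}}$ is a uniformly integrable $\pr$-martingale.
Its limit is the density of $\Q$ on $\sigma(l_{1},l_{2},\dots)$, so it is
positive and finite $\Q$-a.s.

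Suppose that $H_{n}\to\infty$. Proposition~\ref{p2} gives
$\Var_{\Q}(F_{n})\le DH_{n}$ with $D=2(1+\sqrt{\CP(\Q)})^{2}$. This proves
the convergence in $L^{2}(\Q)$.

For each $j\ge1$ such that the finite set
$I_{j}=\{n:\ j^{2}\le H_{n}<(j+1)^{2}\}$ is nonempty, let $m_{j}$ and
$n_{j}$ be its least and greatest elements. By Chebyshev's inequality,
\begin{align}\label{cheb}
 \Q(|F_{n}-H_{n}|>\ve j^{2})\le\frac{4D}{\ve^{2}j^{2}},
 \qquad n\in I_{j},\ \ve>0 .
\end{align}
The process $e^{-F_{n}}$ is a positive $\Q$-supermartingale. The maximal
inequality gives
\[
 \Q\Bigl(\min_{n\in I_{j}}F_{n}<F_{m_{j}}-j\Bigr)\le e^{-j}.
\]
Now stop at the first $n\in I_{j}$ with $F_{n}>b$. From that time, the
conditional probability that $F_{n_{j}}\le b-1$ is at most $e^{-1}$. Hence
\[
 \Q\Bigl(\max_{n\in I_{j}}F_{n}>b\Bigr)\le2\,\Q(F_{n_{j}}>b-1),
 \qquad b\in\R .
\]
These two estimates and \eqref{cheb} show that the probabilities of
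\[
 \Bigl\{\max_{n\in I_{j}}|F_{n}-j^{2}|>2\ve j^{2}\Bigr\}
\]
are summable in $j$. The Borel--Cantelli lemma completes the proof.
\end{proof}

\appendix
\section*{Appendix}
\renewcommand{\thesection}{A}
\setcounter{equation}{0}
\setcounter{prop}{0}
\setcounter{exm}{0}

Proposition~\ref{p2} does not require the reference potential to be convex.
This leads to a dichotomy for some non-Gaussian reference measures, provided
that $\Q$ has a finite Poincar\'e constant. The passage from a variance
bound to a reverse Pinsker inequality is the one used by Salez \cite{sal}
in the study of cutoff. Here $(l_{i})$ are again the L\'evy--Ciesielski
coefficients, and $d_{\mathrm{TV}}(\Q,\M)=\sup_{A}|\Q(A)-\M(A)|$.

\begin{prop}\label{pa}
Let $\M$ be a probability measure on $\W$ under which $(l_{1},\dots,l_{n})$
has a density $e^{-U_{n}}$ for every $n$. Assume that $U_{n}\in C^{2}$ and
$-\kappa I\le\nabla^{2}U_{n}\le I$, with $\kappa\ge0$ independent of $n$.
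Let $\Q$ be log-concave with $\CP(\Q)<\infty$, and put
$D=2\{(1+\sqrt{\CP(\Q)})^{2}+\kappa\,\CP(\Q)\}$. Then either $\Q\perp\M$, or
$\Q\ll\M$ and
\[
 H(\Q\mid\M)\le\frac{4D+2}{1-d_{\mathrm{TV}}(\Q,\M)} .
\]
\end{prop}

\begin{exm}
Let $\M$ be the law of a Brownian motion plus an independent continuous
signal. Then $I-\nabla^{2}U_{n}$ is the conditional covariance of the first
$n$ coefficients of the signal, given those of the sum. If the signal is
log-concave, the hypothesis holds with $\kappa=0$ by Pr\'ekopa's theorem.
If its coefficients are independent and uniform on $\{-b,b\}$, it holds
with $\kappa=(b^{2}-1)_{+}$. For $b>1$, $U_{n}$ is then a sum of double-well
potentials.
\end{exm}

\begin{proof}[Proof of Proposition~\ref{pa}]
Suppose that $\delta:=1-d_{\mathrm{TV}}(\Q,\M)>0$. The law of
$(l_{1},\dots,l_{n})$ under $\Q$ is then not carried by a hyperplane, so
$d\Q=e^{F_{n}}d\M$ on $\G_{n}$. Put $H_{n}=\ex_{\Q}[F_{n}]$. If $H_{n}>0$,
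then Proposition~\ref{p2} and the inequalities of Chebyshev and Markov give
\[
 \delta\le\Q(F_{n}\le H_{n}/2)+\M(F_{n}>H_{n}/2)
 \le\frac{4D}{H_{n}}+e^{-H_{n}/2}\le\frac{4D+2}{H_{n}} .
\]
Hence $H_{n}\le(4D+2)/\delta$ for all $n$. Martingale convergence and
Fatou's lemma finish the proof, as for Theorem~\ref{t1}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ak} L.~M.~Arutyunyan and E.~D.~Kosov, Sets of admissible shifts of
convex measures, Rend. Lincei Mat. Appl. 26 (2015), 93--98.

\bibitem{bkl} P.~Bizeul, B.~Klartag and J.~Lehec, Presenting a proof of the
Kannan--Lov\'asz--Simonovits conjecture, arXiv:2610.05474.

\bibitem{bm} S.~Bobkov and M.~Madiman, Concentration of the information in
data with log-concave distributions, Ann. Probab. 39 (2011), 1528--1543.

\bibitem{bog} V.~I.~Bogachev, Gaussian Measures, Amer. Math. Soc., 1998.

\bibitem{bo1} C.~Borell, Convex measures on locally convex spaces, Ark. Mat.
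12 (1974), 239--252.

\bibitem{bo2} C.~Borell, Convex set functions in $d$-space, Period. Math.
Hungar. 6 (1975), 111--136.

\bibitem{bo3} C.~Borell, Diffusion equations and geometric inequalities,
Potential Anal. 12 (2000), 49--71.

\bibitem{caf} L.~A.~Caffarelli, Monotonicity properties of optimal
transportation and the FKG and related inequalities, Comm. Math. Phys. 214
(2000), 547--563.

\bibitem{cp} S.~Chewi and A.-A.~Pooladian, An entropic generalization of
Caffarelli's contraction theorem via covariance inequalities, C. R. Math.
361 (2023), 1471--1482.

\bibitem{clo} Closability of Dirichlet forms and Rademacher's theorem for
log-concave measures in Banach spaces, preprint, arXiv:2612.16454.

\bibitem{cor} D.~Cordero-Erausquin, Some applications of mass transport to
Gaussian-type inequalities, Arch. Ration. Mech. Anal. 161 (2002), 257--269.

\bibitem{cfm} D.~Cordero-Erausquin, M.~Fradelizi and B.~Maurey, The (B)
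conjecture for the Gaussian measure of dilates of symmetric convex sets and
related problems, J. Funct. Anal. 214 (2004), 410--427.

\bibitem{eld} R.~Eldan, Thin shell implies spectral gap up to polylog via a
stochastic localization scheme, Geom. Funct. Anal. 23 (2013), 532--569.

\bibitem{fel} J.~Feldman, Equivalence and perpendicularity of Gaussian
processes, Pacific J. Math. 8 (1958), 699--708.

\bibitem{fu} D.~Feyel and A.~S.~\"Ust\"unel, Log-concave measures,
arXiv:1005.5127.

\bibitem{fol} H.~F\"ollmer, Time reversal on Wiener space, Lecture Notes in
Math. 1158, Springer, 1986, 119--129.

\bibitem{fmw} M.~Fradelizi, M.~Madiman and L.~Wang, Optimal concentration of
information content for log-concave densities, High Dimensional Probability
VII, Birkh\"auser, 2016, 45--60.

\bibitem{haj} J.~H\'ajek, On a property of normal distributions of any
stochastic process, Czechoslovak Math. J. 8 (1958), 610--618.

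\bibitem{har} Y.~Hariya, A variational representation and Pr\'ekopa's
theorem for Wiener functionals, arXiv:1505.02479.

\bibitem{leh} J.~Lehec, Representation formula for the entropy and
functional inequalities, Ann. Inst. Henri Poincar\'e Probab. Stat. 49
(2013), 885--899.

\bibitem{mcc} R.~J.~McCann, A convexity principle for interacting gases,
Adv. Math. 128 (1997), 153--179.

\bibitem{mm} E.~S.~Meckes and M.~W.~Meckes, On the equivalence of modes of
convergence for log-concave measures, Lecture Notes in Math. 2116, Springer,
2014, 385--394.

\bibitem{ngu} V.~H.~Nguyen, Dimensional variance inequalities of
Brascamp--Lieb type and a local approach to dimensional Pr\'ekopa's theorem,
J. Funct. Anal. 266 (2014), 931--955.

\bibitem{sal} J.~Salez, Cutoff for non-negatively curved Markov chains,
J. Eur. Math. Soc. 26 (2024), 4375--4392.

\end{thebibliography}

\end{document}
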